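# On the rate in the uniform law of large numbers for pairwise independent random multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terán proved a uniform strong law in the Hausdorff metric for pairwise independent, identically distributed, upper semicontinuous multifunctions with separable range and an integrable envelope. We weaken separability to the finiteness of certain covering numbers and bound the error at every sample size. For values in the unit ball of $\mathbf R^d$, the bound matches the worst case for every growth of the covering numbers, up to a logarithm (squared if $d=3,4$). If moreover these numbers are $O(\varepsilon^{-k})$, the worst-case error has order $n^{-1/\beta}$, where
$$\beta=\max\Big\{2,\ k+1,\ k+\frac{d-1}2,\ \frac{k+d}2\Big\},$$
apart from possible logarithmic factors when $k=1$, when $d=3$ and $k>1$, and when $(k,d)=(0,4)$. Rates follow for subdifferentials of uniformly Lipschitz random convex functions that are univariate or whose mean has a Lipschitz gradient.

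*Keywords:* Chaining. Pairwise independence. Random set. Rate of convergence. Subdifferential. Uniform law of large numbers.

## 1 Introduction

Terán [15, Theorem 4] considered a random upper semicontinuous multifunction $X$ on a compact metric space, with compact values in $\mathbf R^d$ and an integrable envelope. He showed that Minkowski averages of pairwise independent copies of $X$ converge almost surely in the Hausdorff metric, uniformly in the parameter, if the range of $X$ is essentially separable. Under that assumption, the enlargements used by Shapiro and Xu [13] are unnecessary. The theorem gives no rate, and separability fails already for the subdifferential of $\max\{x-\xi,0\}$ with $\xi$ uniform, as Norkin and Wets [10] observed.

Much more is known for fully independent samples. Talagrand [14] characterized the uniform law for classes of functions, and this applies to support functions. Tian and Royset [16] showed that the law can fail for subdifferentials of convex functions of two variables, and proved it for one variable. Ruan [12] obtained rates under Vapnik–Chervonenkis conditions, and Tian and Royset [17] obtained the rate $n^{-1/2}$ under a definability condition. These rates are not established for the pairwise independent samples allowed in [15].

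We determine how fast the convergence is for such samples. The complexity of $X$ is measured by the number $N_X(\varepsilon)$ of sets needed to cover the parameter space so that $X$ has mean oscillation at most $\varepsilon$ on each. This number is finite under Terán's assumptions. That its finiteness gives almost sure convergence is the classical bracketing argument [18, Theorem 2.4.1]. Our contribution is the error bound of Theorem 7 and the corresponding lower bound of Theorem 8.

The answer differs from the independent case. If $X$ is bounded and $N_X(\varepsilon)=O(\varepsilon^{-k})$, independent samples have mean error $O(n^{-1/2})$ for all $k$ and $d$, by [18, Theorem 2.14.2]. Under pairwise independence, the optimal exponent is the $1/\beta$ of the abstract. Even for a single bounded random set in dimension $d\ge5$, the worst-case error has exact order $n^{-2/d}$. For comparison, second-moment chaining in the manner of Pisier [11], using only the Lipschitz property of support functions, gives $n^{-1/(d-1)}$ there.

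The upper bound comes from interpolating support functions on simplices adapted to a weighted mean of the random sets. Section 2 constructs these simplices. The lower bound combines convex ridge functions with pairwise independent signs.

## 2 Coverings by simplices

We write $B$ for the closed unit ball of $\mathbf R^d$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$. We use the existence of self-concordant barriers [9, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2].

**Theorem 1** (Nesterov and Nemirovskii). *Every non-empty bounded open convex set $W\subset\mathbf R^d$ carries a $C^3$ function $\Phi$ with positive definite Hessian such that, with $|v|_x^2=\langle\nabla^2\Phi(x)v,v\rangle$:*

*(a) if $x\in W$ and $s=|y-x|_x<1$, then $y\in W$ and $(1-s)|v|_x\le|v|_y\le(1-s)^{-1}|v|_x$ for all $v$;*

*(b) $\langle\nabla\Phi(x),y-x\rangle\le C$ for all $x,y\in W$.*

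The exponent in the next lemma is that of Dudley's polytope approximation [5]. A covering of this size by Macbeath regions is due to Arya, da Fonseca and Mount [1]. We give a direct proof of the form we need.

**Lemma 2.** *Let $g$ be sublinear on $\mathbf R^d$ with $|g(p)|\le4|p|$. Put*
$$\Theta(p)=|p|^2+g(p),\qquad \Sigma_\delta=\{p:|\Theta(p)-10|\le\delta\}.$$
*Then $\Sigma_4\subset\{1\le|p|\le7\}$, and every ray from the origin meets $\Sigma_0$. For $0<\delta\le1$, the set $\Sigma_\delta$ is covered by at most $C\delta^{-(d-1)/2}$ simplices of dimension $d$ contained in $\Sigma_{4\delta}$.*

*Proof.* We have $\Theta\le5$ on $B$ and $\Theta\ge21$ where $|p|\ge7$, which gives the first two claims. Where $\Theta\ge6$, its radial derivative is $|p|+\Theta(p)/|p|>1$. Hence $\operatorname{vol}\Sigma_{4\delta}\le C\delta$.

Apply Theorem 1 to $W=\{\Theta<10+2\delta\}$, and put $D_x=\{v:|v|_x\le1\}$. If $x\in\Sigma_\delta$ and $v\in D_x$, then $\Theta(x\pm v)\le10+2\delta$ and
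$$\Theta(x+v)\ge2\Theta(x)-\Theta(x-v)\ge10-4\delta.$$
Thus $x+D_x\subset\Sigma_{4\delta}$. Convexity also gives $\Theta\le10+3\delta/2$ on $x+\frac12D_x$. Since $\Theta$ is $20$-Lipschitz on $8B$, this smaller ellipsoid is at distance at least $\delta/40$ from the complement of $W$. By (b), $|\nabla\Phi|\le C/\delta$ on it.

Let $r=1/(5d)$, and let $x_1,\dots,x_m\in\Sigma_\delta$ be such that the sets $x_i+rD_{x_i}$ are disjoint. Write $V_i=\operatorname{vol}D_{x_i}$. Then $\sum V_i\le C\delta$.

By (a), $\det\nabla^2\Phi\ge cV_i^{-2}$ on $x_i+rD_{x_i}$. The injective map $\nabla\Phi$ sends all these sets into a ball of radius $C/\delta$, so a change of variables gives $\sum V_i^{-1}\le C\delta^{-d}$. The Cauchy–Schwarz inequality yields $m^2\le C\delta^{1-d}$.

Take a maximal such family. For each $x\in\Sigma_\delta$, the set $x+rD_x$ meets some $x_i+rD_{x_i}$. Two applications of (a) give
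$$|x-x_i|_{x_i}\le r+r(1-r)^{-2}\le1/d.$$
So the sets $x_i+d^{-1}D_{x_i}$ cover $\Sigma_\delta$. Each lies in a simplex inscribed in $x_i+D_{x_i}$, because a regular simplex inscribed in $B$ contains $d^{-1}B$. $\square$

## 3 Preliminaries

For non-empty compact sets, $d_H$ is the Hausdorff metric, $\|A\|=\max_{a\in A}|a|$, and $h(A,p)=\max_{a\in A}\langle a,p\rangle$. The support function $h$ is additive in $A$, and
$$d_H(\operatorname{co}A,\operatorname{co}A')=\sup_{|p|=1}|h(A,p)-h(A',p)|\le d_H(A,A').$$
For a matrix, $\|\cdot\|$ is the operator norm.

Let $\mathcal X$ be a non-empty set and $\xi$ a random element of a measurable space $\Xi$. A *random multifunction* assigns a non-empty compact set $X(x,z)\subset\mathbf R^d$ to each $(x,z)\in\mathcal X\times\Xi$, measurably in $z$. An *envelope* is a measurable function $\kappa$ with $\|X(x,z)\|\le\kappa(z)$ for all $x,z$.

The sequence $\{\xi_i\}$ is always *p.i.i.d.*, meaning that its terms are pairwise independent and distributed as $\xi$. We put
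$$S_n(x)=n^{-1}\sum_{i=1}^nX(x,\xi_i),\qquad \mathcal E(x)=E\operatorname{co}X(x,\xi),\qquad H(u,v)=\sup_{x\in\mathcal X}d_H(u(x),v(x)).$$
Here $h(\mathcal E(x),p)=Eh(X(x,\xi),p)$. If a supremum is not measurable, upper bounds on its moments refer to a measurable majorant. The Shapley–Folkman lemma gives
$$H(S_n,\operatorname{co}S_n)\le\frac{2d}n\max_{i\le n}\kappa(\xi_i).\tag{1}$$

Write $\nu_nf=n^{-1}\sum_{i\le n}f(\xi_i)-Ef(\xi)$. By pairwise independence, every finite family of square integrable functions satisfies
$$\Big\|\max_j|\nu_nf_j|\Big\|_2\le\Big(n^{-1}\sum_jEf_j^2\Big)^{1/2}.\tag{2}$$

A set $G\subset\mathcal X$ has *mean oscillation at most $\varepsilon$* if there is a measurable function $o_G$ with $Eo_G\le\varepsilon$ and
$$d_H(\operatorname{co}X(x,z),\operatorname{co}X(y,z))\le o_G(z)\qquad(x,y\in G,\ z\in\Xi).$$
Let $N_X(\varepsilon)$ be the least number of such sets that cover $\mathcal X$. A *profile* is a non-decreasing sequence $N=(N_l)_{l\ge0}$ of positive integers. We say that $X$ *has profile $N$* if $N_X(2^{-l})\le N_l$ for all $l$.

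**Lemma 3.** *Under the assumptions of [15, Theorem 4], $X$ has a profile.*

*Proof.* After discarding a null set, we may take $\Xi$ to be an $H$-separable set of bounded multifunctions, with $X(x,u)=u(x)$ and the cylindrical $\sigma$-algebra. We include the zero multifunction $u_1$ in $\Xi$ and extend it to a dense sequence $\{u_j\}$. By separability, $H$ is computed on $\Xi$ by a supremum over a fixed countable subset of $\mathcal X$. So the functions $\gamma_r=\min_{j\le r}H(\cdot,u_j)$ are measurable. They decrease to $0$, and $\gamma_1$ is an integrable envelope.

Choose $r$ with $E\gamma_r\le\varepsilon/4$. Bounded families of compact sets are $d_H$-totally bounded. Hence $\mathcal X$ is a finite union of sets $G$ on which each of $u_1,\dots,u_r$ varies by at most $\varepsilon/2$. Take $o_G=2\gamma_r+\varepsilon/2$. $\square$

For $0<\varepsilon\le1$ and $\tau>0$, define
$$\varrho(\varepsilon,\tau)=\begin{cases}(\varepsilon\tau)^{1/2},&d\le3,\\ \min\{\tau^{2/d},(\varepsilon\tau)^{2/(d+1)}\},&d\ge4.\end{cases}$$
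For $d\ge4$, the first term attains the minimum exactly when $\tau\le\varepsilon^d$. For every $d$, the inequality $\varrho(\varepsilon,\tau)\le\varepsilon$ implies $\tau\le\varepsilon$.

The *rate of the profile $N$* is
$$R_n=\max_{l\ge0}\ \min\{2^{-l},\ \varrho(2^{-l},N_l/n)\}.$$
It follows from the definition that $n^{-1/2}\le R_n\le1$, that $R_n$ decreases to $0$, and that $\sqrt n\,R_n$ is non-decreasing.

## 4 Pairwise independent averages

We begin with the estimate that controls one level of the covering. Put
$$\lambda(\varepsilon,\tau)=\begin{cases}1+\log(1/\varepsilon),&d=3,\\ 1+\log^+(\varepsilon^4/\tau),&d=4,\\ 1,&\text{otherwise}.\end{cases}$$

**Lemma 4.** *Let $(A_t,A_t')$, $t\le M$, be pairs of random compact convex subsets of $B$, all functions of $\xi$. Suppose that $Ed_H(A_t,A_t')\le2\varepsilon$, where $0<\varepsilon\le1$. If $\tau=M/n$ and $\varrho(\varepsilon,\tau)\le1$, then*
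$$\Big\|\max_{t\le M}\sup_{|p|=1}\big|\nu_n\big(h(A_t,p)-h(A_t',p)\big)\big|\Big\|_2\le C\lambda(\varepsilon,\tau)\varrho(\varepsilon,\tau).$$

*Proof.* Consider one pair $(A,A')$. Set
$$\Delta=d_H(A,A'),\qquad \omega=1+\frac{\Delta}{2\varepsilon},\qquad u=h(A,\cdot)-h(A',\cdot),\qquad \bar u=h(A,\cdot)+h(A',\cdot).$$
Since $E\omega\le2$, Lemma 2 applies to $g(p)=E[\omega\bar u(p)]$.

*(a) Interpolation on one simplex.* Let $S$ belong to the covering of $\Sigma_\delta$. For a function $f$ on $S$, let $J_Sf$ be its affine interpolant at the vertices minus $f$ itself. If $f$ is convex, $J_Sf$ is concave and non-negative.

We have $J_S\Theta\le8\delta$, so both $J_Sg$ and $J_S|\cdot|^2$ are at most $8\delta$. Evaluating the latter at midpoints of edges gives $\operatorname{diam}S\le6\sqrt\delta$.

Put $G_S=\sup_S|J_Su|$, and let $b$ be the barycentre of $S$. For each $p\in S$ there is $q\in S$ with $b=(p+dq)/(d+1)$. Therefore
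$$G_S\le\sup_SJ_S\bar u\le(d+1)J_S\bar u(b),\qquad\text{whence}\qquad E[\omega G_S]\le8(d+1)\delta.$$
Also $G_S\le14\Delta$, because $S\subset7B$, and $G_S\le12\sqrt\delta$, because $u$ is $2$-Lipschitz. Since $\omega\ge1$ and $\Delta\le2\varepsilon\omega$, we obtain
$$EG_S\le C\delta,\qquad EG_S^2\le C\delta\min\{\varepsilon,\sqrt\delta\}.\tag{3}$$

*(b) Chaining.* For $0\le j\le J$, let $\mathcal S_j$ be the covering for $\delta_j=4^{-j}$. Let $V_j$ be its set of vertices, and put $m_j=\max_{q\in V_j}|\nu_nu(q)|$.

If $j\ge1$, each $q\in V_j$ lies in $\Sigma_{\delta_{j-1}}$, hence in some $S(q)\in\mathcal S_{j-1}$. The interpolant at $q$ is a convex combination of values on $V_{j-1}$. Thus
$$m_j\le m_{j-1}+\max_{q\in V_j}|\nu_nJ_{S(q)}u(q)|.$$
By homogeneity and interpolation on $\mathcal S_J$,
$$\sup_{|p|=1}|\nu_nu(p)|\le\sup_{p\in\Sigma_0}|\nu_nu(p)|\le m_J+\max_{S\in\mathcal S_J}\big(|\nu_nG_S|+2EG_S\big).$$
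For $q\in V_0$ we have $Eu(q)^2\le49E\Delta^2\le C\varepsilon$.

Now take the maximum over the $M$ pairs, each with its own coverings. At level $j$ there are at most $CM\delta_j^{-(d-1)/2}$ functions. By (2) and (3), the norm in the statement is at most $C(\delta_J+\sum_{j\le J}t_j)$, where
$$t_j=\sqrt\tau\,\delta_j^{(3-d)/4}\min\{\varepsilon,\sqrt{\delta_j}\}^{1/2}.$$

*(c) Summation.* Write $\varrho=\varrho(\varepsilon,\tau)$ and choose $J$ with $\varrho/4<\delta_J\le\varrho$.

If $d\le2$, then $t_j\le\varrho\delta_j^{1/4}$. If $d=3$, the $O(\lambda)$ terms with $\sqrt{\delta_j}\ge\varepsilon$ equal $\varrho$, and the later ones decrease geometrically.

If $d\ge4$ and $\tau\ge\varepsilon^d$, then
$$\sum_jt_j\le C\sqrt{\varepsilon\tau}\,\varrho^{(3-d)/4}=C\varrho.$$
If $d\ge5$ and $\tau<\varepsilon^d$, then
$$\sum_jt_j\le C\sqrt\tau\,\varrho^{(4-d)/4}=C\varrho.$$

Finally, let $d=4$ and $\tau<\varepsilon^4$, so that $\varrho=\sqrt\tau$. The terms with $\delta_j>\varepsilon^2$ sum to at most $C\varrho$. The other $O(\lambda)$ terms equal $\varrho$. $\square$

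The next two lemmas serve the lower bound. The first constructs pairwise independent samples with a large error. It cancels correlations by the sine transform that Krivine [7] used for Grothendieck's inequality.

**Lemma 5.** *Let $n\ge2$, let $\xi$ be uniform on $\{1,\dots,n\}\times\{+,-\}$, and let $X(\cdot,(i,\pm))=u_i^\pm$ be convex-valued. Given $(x_t,p_t)\in\mathcal X\times B$ for $t\le m$, put*
$$Y_{it}=\tfrac12\big(h(u_i^+(x_t),p_t)-h(u_i^-(x_t),p_t)\big).$$
*For every non-zero $n\times m$ matrix $Z$ with entries in $[-1,1]$, some p.i.i.d. sequence satisfies*
$$EH(S_n,\mathcal E)\ge\frac{a}{6nm}\sum_{i,t}Y_{it}Z_{it},\qquad a=\min\Big\{1,\frac{\sqrt m}{\|Z\|}\Big\}.$$

*Proof.* The matrix $a^2ZZ^T/m$ and its diagonal part are positive semidefinite contractions. So its off-diagonal part $K$ has $\|K\|\le1$. We define two laws for a vector $\sigma$ of symmetric signs.

For the first, draw $t$ uniformly, and independently draw a symmetric sign $s$. Given these, let the $\sigma_i$ be independent with means $saZ_{it}$. Then $E\sigma_i\sigma_j=K_{ij}$ for $i\ne j$, and
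$$E\max_{t'}\Big|\sum_i\sigma_iY_{it'}\Big|\ge E\Big[s\sum_i\sigma_iY_{it}\Big]=\frac am\sum_{i,t}Y_{it}Z_{it}.$$

For the second, recall that the operator norm is submultiplicative for entrywise products. Hence the matrix with entries $\sin(\pi K_{ij}/4)$ has norm at most $\sinh(\pi/4)<1$. Subtracting it from the identity gives a correlation matrix. Let $\sigma$ be the vector of signs of a centred Gaussian vector with that covariance. For $i\ne j$,
$$E\sigma_i\sigma_j=\frac2\pi\arcsin\big(-\sin(\pi K_{ij}/4)\big)=-K_{ij}/2.$$
Mix the two laws with weights $1/3$ and $2/3$. The resulting signs are symmetric and uncorrelated, hence pairwise independent.

With probability $1-1/n$, let $\xi_1,\dots,\xi_n$ be the points $(i,\sigma_i)$ in an independent, uniformly random order. With probability $1/n$, let them share one uniform first coordinate and have independent symmetric signs. Any two terms then take each pair of values with probability $1/(4n^2)$. Complete the sequence with independent copies of $\xi$.

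In the first alternative, which has probability at least $1/2$,
$$h(S_n(x_t),p_t)-h(\mathcal E(x_t),p_t)=n^{-1}\sum_i\sigma_iY_{it}.$$
The claim follows. $\square$

The second lemma is the upper barrier argument of Batson, Spielman and Srivastava [2].

**Lemma 6.** *Let $v$ be a random vector in $\mathbf R^m$ with $\|Evv^T\|\le a$, where $a>0$. For every $n$ there is an $n\times m$ matrix $Z$ whose rows are values of $v$ and which satisfies $\|Z\|^2\le2a(m+n)$.*

*Proof.* We choose the rows $v_1,v_2,\dots$ so that $T_j=2a(m+j)I-\sum_{i\le j}v_iv_i^T$ is positive definite and $\operatorname{tr}T_j^{-1}\le1/(2a)$. This holds for $j=0$.

Given $T_j$, put $U=(T_j+2aI)^{-1}$ and $s=\operatorname{tr}T_j^{-1}-\operatorname{tr}U$. Then $s\ge2a\operatorname{tr}U^2$, so
$$E[v^TUv+s^{-1}v^TU^2v]\le a\operatorname{tr}U+\tfrac12<1.$$
Let $v_{j+1}$ be a value at which the bracket is less than $1$. Then $T_{j+1}=U^{-1}-v_{j+1}v_{j+1}^T$ is positive definite. By the Sherman–Morrison formula,
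$$\operatorname{tr}T_{j+1}^{-1}=\operatorname{tr}U+\frac{v_{j+1}^TU^2v_{j+1}}{1-v_{j+1}^TUv_{j+1}}\le\operatorname{tr}U+s=\operatorname{tr}T_j^{-1}.\qquad\square$$

## 5 Laws of large numbers

Let $\alpha=2$ if $d\in\{3,4\}$, and $\alpha=1$ otherwise.

**Theorem 7.** *Let $X$ have profile $N$, with rate $R_n$, and let $\{\xi_i\}$ be p.i.i.d.*

*(a) If the values of $X$ lie in $B$, then for every $n$*
$$\|H(S_n,\mathcal E)\|_2\le CR_n\log^\alpha(e/R_n).$$
*Moreover, $H(S_n,\mathcal E)=o(R_n\log^4n)$ almost surely.*

*(b) If $X$ has an integrable envelope $\kappa$, then $H(S_n,\mathcal E)\to0$ almost surely, and*
$$EH(S_n,\mathcal E)\le\inf_{b\ge1}\Big\{CbR_n\log^\alpha(e/R_n)+2E\kappa1_{\{\kappa>b\}}\Big\}\longrightarrow0.$$

*Proof.* (a) By (1), we may assume that $X$ is convex-valued. The moment bound is trivial if $R_n=1$. Otherwise let $L$ be the largest integer with $2^{-L}>R_n$. Write $\varrho_l$ and $\lambda_l$ for the values of $\varrho$ and $\lambda$ at $(2^{-l},N_l/n)$. By the definition of $R_n$,
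$$\varrho_l\le R_n<2^{-l}\qquad(l\le L).$$
In particular, $N_L/n\le2^{-L}\le2R_n$.

For each $l\le L$, cover $\mathcal X$ by at most $N_l$ non-empty sets $G$ of mean oscillation at most $2^{-l}$. Choose a representative $x_G\in G$ in each. We may assume $o_G\le2$. For $x\in G$,
$$d_H(S_n(x),\mathcal E(x))\le d_H(S_n(x_G),\mathcal E(x_G))+|\nu_no_G|+2Eo_G.\tag{4}$$
By (2), the maximum of the last two terms over the sets of level $L$ has $L^2$ norm at most
$$(2^{1-L}N_L/n)^{1/2}+2^{1-L}\le CR_n.$$

Link each representative $x$ of level $l\ge1$ to the representative $x'$ of a set of level $l-1$ containing $x$. Lemma 4 applies to the pairs $(X(x,\cdot),X(x',\cdot))$ with $\varepsilon=2^{-l}$. At level $0$, it applies to the pairs $(X(x,\cdot),\{0\})$. Telescoping the support functions along the links gives
$$\|H(S_n,\mathcal E)\|_2\le C\Big(R_n+\sum_{l=0}^L\lambda_l\varrho_l\Big).\tag{5}$$

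The sum has at most $C\log(e/R_n)$ terms. For $d=3$, we have $\lambda_l\le\log(e/R_n)$. For $d=4$, we have $\lambda_l\le2\log(e/\varrho_l)$, and $s\log(e/s)$ increases on $(0,1]$. This proves the moment bound.

For the almost sure bound we use the Rademacher–Menshov decomposition. For an interval $I$ of integers, let
$$Q(I)=\sup_{x,\,|p|=1}\Big|\sum_{i\in I}\big(h(X(x,\xi_i),p)-h(\mathcal E(x),p)\big)\Big|.$$
If $|I|=2^j$, the moment bound gives $\|Q(I)\|_2\le C2^jR_{2^j}(j+1)^2$. Every initial interval is a disjoint union of dyadic intervals of distinct lengths. Since $\sqrt n\,R_n$ is non-decreasing,
$$\Big\|\max_{n\le2^r}Q([1,n])\Big\|_2\le C\sum_{j\le r}2^{(r-j)/2}2^jR_{2^j}(j+1)^2\le C(r+1)^32^rR_{2^r}.$$
After division by $(r+1)^42^rR_{2^r}$, these maxima have summable second moments, so they tend to $0$ almost surely. Apply this with $2^{r-1}<n\le2^r$.

(b) Let $X'$ equal $X$ on $\{\kappa\le b\}$ and $\{0\}$ elsewhere. Then $X'/b$ has profile $N$ and values in $B$. Passing from $X$ to $X'$ changes each of $S_n$ and $\mathcal E$ by at most $E\kappa1_{\{\kappa>b\}}$ in mean $H$-distance. So (a) gives the inequality. Its right side tends to $0$ because $R_n$ does.

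For almost sure convergence, integrability gives $n^{-1}\max_{i\le n}\kappa(\xi_i)\to0$ almost surely. By (1), we may again assume convex values. Fix a finite cover by sets of mean oscillation at most $\varepsilon$. Apply Etemadi's strong law [6] to $\kappa$, to each $o_G$, and to each $h(X(x_G,\cdot),p)$ with $p$ in a countable dense set.

The support functions of $S_n(x_G)$ are then almost surely equi-Lipschitz, so they converge uniformly on the sphere. Now (4) gives $\limsup_nH(S_n,\mathcal E)\le2\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. $\square$

By Lemma 3, part (b) contains [15, Theorem 4]. The next theorem shows that, for any profile, only the logarithmic factor in the moment bound of (a) could be improved. Its examples satisfy all the assumptions of [15, Theorem 4].

**Theorem 8.** *For every profile $N$ and every $n\ge2$, there are a finite set $\mathcal X$, a random multifunction $X$ with profile $N$ and finitely many realizations, whose values are convex subsets of $B$, and a p.i.i.d. sequence such that*
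$$EH(S_n,\mathcal E)\ge cR_n.$$

*Proof.* Choose $l$ attaining the maximum that defines $R_n$. Put $\varepsilon=2^{-l}$, $M=N_l$, $\tau=M/n$ and $\mathcal X=\{1,\dots,M\}$. We construct $X$ so that the whole set $\mathcal X$ has mean oscillation at most $\varepsilon$. It then has profile $N$: use one set at the levels up to $l$, and singletons afterwards.

*The case $d\le3$.* Since $\varepsilon\ge R_n\ge n^{-1/2}$, the integer $n'=\lfloor\varepsilon n\rfloor$ is at least $\varepsilon n/2$. Apply Lemma 6 to a uniform vector in $\{-1,1\}^M$. It gives an $n'\times M$ sign matrix $Z$ with $\|Z\|^2\le2(M+n')$. Add $n-n'$ zero rows.

For a unit vector $e_1$, set $u_i^\pm(x)=\{\pm Z_{ix}e_1/2\}$. The mean oscillation is at most $n'/n\le\varepsilon$. Lemma 5, with $p_t=e_1$, gives
$$EH(S_n,\mathcal E)\ge c\,\frac{n'}n\Big(\frac M{M+n'}\Big)^{1/2}\ge c\min\{\varepsilon,\sqrt{\varepsilon\tau}\}=cR_n.$$

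*The case $d\ge4$.* Put
$$w=\sqrt{R_n},\qquad\Lambda=\min\{1,\varepsilon/w\},\qquad\eta=w/\Lambda=\max\{w,w^2/\varepsilon\}.$$
Then $w\le\Lambda\le1$ and $\Lambda w\le\varepsilon$. Let $Q=[0,1]^{d-1}$, $\Gamma=Q\cap w\mathbf Z^{d-1}$ and $m=M|\Gamma|$. We have $|\Gamma|\ge w^{1-d}$, $w^d\le\tau$ and $w^{d+1}\le\varepsilon\tau$. Hence
$$\eta\le1,\qquad\eta n\le m.\tag{6}$$

*(a) Ridge functions.* Fix a non-zero smooth function $\psi$ supported in $[0,1]$, with $|\psi|,|\psi'|,|\psi''|\le1$ and $\int s^j\psi(s)\,ds=0$ for $0\le j<d$. A small multiple of the $d$th derivative of a bump function will do. Cancellation of this kind is familiar from lower bounds for half-space discrepancy [3].

Take the following independent random elements:

- a vector $\theta\in\mathbf R^{d-1}$ with a fixed smooth rotation invariant density supported in $\{1/2\le|\theta|\le1\}$;
- a number $b$ uniform on $[0,\Lambda]$;
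- symmetric signs $\zeta_{r,x}$, for $r\in\mathbf Z$ and $x\in\mathcal X$.

Define
$$\varphi_x(y)=\sum_{r\in\mathbf Z}\zeta_{r,x}\,\psi\Big(\frac{\langle\theta,y\rangle-b-r\Lambda}w\Big).$$
At most one term is non-zero at any point. So $v=(\varphi_x(y))_{x\in\mathcal X,\,y\in\Gamma}$ lies in $[-1,1]^m$.

Coordinates of $v$ with different $x$ are uncorrelated. With $\gamma(s)=\int\psi(t)\psi(t-s)\,dt$, averaging over the signs and over $b$ gives
$$E\varphi_x(y)\varphi_x(y')=\eta\,E\gamma(\langle\theta,z\rangle),\qquad z=(y-y')/w\in\mathbf Z^{d-1}.$$
The function $\gamma$ is supported in $[-1,1]$, and its moments of order less than $d$ vanish. Let $q$ be the density of the first coordinate of $\theta$, which is smooth with compact support. For $z\ne0$, Taylor's formula gives
$$|E\gamma(\langle\theta,z\rangle)|=|z|^{-1}\Big|\int\gamma(s)q(s/|z|)\,ds\Big|\le C|z|^{-d-1}.$$
This is summable over $\mathbf Z^{d-1}\setminus\{0\}$. Bounding row sums, we get $\|Evv^T\|\le C\eta$. Also $E|v|^2=\gamma(0)\eta m$.

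On $Q$, the function $\varphi_x$ vanishes outside at most $C/\Lambda$ slabs of width at most $2w$. Each slab contains at most $Cw^{2-d}$ points of $\Gamma$. Thus $|v|^2\le C\eta m$ always, and the event $\{|v|^2\ge\gamma(0)\eta m/2\}$ has probability at least $c$.

Apply Lemma 6 conditionally on this event. By (6), we obtain $n$ outcomes whose vectors form a matrix $Z$ with
$$\|Z\|^2\le C\eta(m+n)\le Cm,\qquad\sum_{i,t}Z_{it}^2\ge c\eta nm.\tag{7}$$

*(b) Convex sets.* Define $f_0$ on $\mathbf R$ by $f_0(0)=f_0'(0)=0$ and
$$f_0''=(\Lambda/w)\,1_{\bigcup_r[r\Lambda,\,r\Lambda+w]}\quad\text{almost everywhere}.$$
Then $|f_0'(s)|\le|s|+1$. For each of the $n$ outcomes, put
$$F_x^\pm(y)=f_0(\langle\theta,y\rangle-b)\pm\Lambda w\,\varphi_x(y).$$
These functions are convex, because $|\psi''|\le1$. They and their gradients are bounded on $Q$ by a constant $C_1$.

To any such function $F$, associate the compact convex set
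$$K(F)=\Big\{(a_0,a)\in\mathbf R\times\mathbf R^{d-1}:\ |a|\le C_1,\ \ -C_1(1+\sqrt d)\le a_0\le\min_{y\in Q}\big(F(y)-\langle a,y\rangle\big)\Big\}.$$
For $y\in Q$ we have $h(K(F),(1,y))=F(y)$, with the maximum attained at $a=\nabla F(y)$. Moreover, $\|K(F)\|\le C$ and $d_H(K(F),K(\tilde F))\le\sup_Q|F-\tilde F|$.

Choose $c_0\le1/2$, depending only on $d$, so that all the sets $c_0K(F)$ lie in $B$. Using the $i$th outcome, set $u_i^\pm(x)=c_0K(F_x^\pm)$. Every realization then has oscillation at most $2c_0\Lambda w\le\varepsilon$ on $\mathcal X$.

Apply Lemma 5 with $t=(x,y)\in\mathcal X\times\Gamma$, $x_t=x$ and $p_t=(1,y)/\sqrt d$. Here $Y=c_0\Lambda wZ/\sqrt d$. By (7),
$$EH(S_n,\mathcal E)\ge c\Lambda w\eta=cw^2=cR_n.\qquad\square$$

For polynomial profiles, the logarithm can be removed outside a few borderline cases.

**Corollary 9.** *Let $k\ge0$, $A\ge1$ and*
$$\beta=\max\{2,\ k+1,\ k+(d-1)/2,\ (k+d)/2\}.$$
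*Let $W_n$ be the supremum of $\|H(S_n,\mathcal E)\|_2$ over all p.i.i.d. sequences and all $X$ with values in $B$ and profile $N_l=\lfloor A2^{kl}\rfloor$. For $n\ge2$, with constants depending on $d,k,A$,*
$$cn^{-1/\beta}\le W_n\le Cn^{-1/\beta}\log^\alpha n.$$
*The logarithm can be deleted, except possibly when $k=1$, when $d=3$ and $k>1$, or when $(k,d)=(0,4)$. If $k=1$ and $d\le2$, then $W_n\asymp n^{-1/2}\log n$.*

*Proof.* We use the notation of (5). In each case we check that $R_n\asymp n^{-1/\beta}$, so that Theorems 7 and 8 give the displayed bounds.

Let $d\le3$. Then $\varrho_l\asymp2^{(k-1)l/2}n^{-1/2}$. Hence $R_n\asymp n^{-1/2}$ for $k\le1$, and $R_n\asymp n^{-1/(k+1)}$ for $k>1$. If $k<1$, the sum in (5) is $O(n^{-1/2})$, since $\lambda_l\le1+l$. If $k>1$ and $d\le2$, it is $O(\varrho_L)=O(R_n)$.

Let $d\ge4$, and define $l_*$ by $2^{l_*}=n^{1/(k+d)}$. Then
$$\varrho_l\asymp\begin{cases}4^{-l_*}\,2^{2k(l-l_*)/d},&l\le l_*,\\ 4^{-l_*}\,2^{2(k-1)(l-l_*)/(d+1)},&l\ge l_*,\end{cases}\qquad\lambda_l\le C\big(1+(l_*-l)^+\big).$$
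For $k\le1$, this gives $R_n\asymp4^{-l_*}=n^{-2/(k+d)}$. For $k>1$, balancing $\varrho_l$ with $2^{-l}$ gives $R_n\asymp n^{-1/(k+(d-1)/2)}$. If $k\notin\{0,1\}$, geometric summation bounds the sum in (5) by $C\max\{4^{-l_*},\varrho_L\}\le CR_n$.

If $k=0$ and $d\ge5$, we may assume $n\ge A$. Take a cover by at most $A$ sets of mean oscillation at most $1/n$. Apply Lemma 4 once, with $\varepsilon=1$, to the pairs $(\operatorname{co}X(x_G,\cdot),\{0\})$. Together with (1), (2) and (4), this gives $W_n\le Cn^{-2/d}$.

It remains to prove the logarithmic lower bound for $k=1$. The underlying fact about pairwise independent random walks is due to Narayanan [8], and we derive it here from Lemma 5. On $\mathcal X=\{1,\dots,n\}$, put $u_i^+(t)=\{1_{\{i\le t\}}e_1\}$ and $u_i^-(t)=\{0\}$. Covering by runs of $\lceil2^{-l}n\rceil$ consecutive points shows that $N_X(2^{-l})\le2^l$.

Let $Z_{it}=\sqrt n/(t-i)$ if $|t-i|\ge\sqrt n$, and $Z_{it}=0$ otherwise. The partial sums of $\sum_jj^{-1}\sin js$ are uniformly bounded, so this Toeplitz matrix has norm at most $C\sqrt n$. With $x_t=t$ and $p_t=e_1$, for large $n$,
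$$\sum_{i,t}Y_{it}Z_{it}=\frac{\sqrt n}2\sum_{\sqrt n\le j<n}\frac{n-j}j\ge cn^{3/2}\log n.$$
Lemma 5 gives $W_n\ge cn^{-1/2}\log n$. $\square$

*Remark 1.* The last case shows that the logarithm in Theorem 7(a) cannot be omitted in general. We have not determined the exact logarithmic factors in the other borderline cases.

*Remark 2.* The examples of Theorem 8 depend on $n$. The exponent $1/\beta$ is nevertheless optimal for a fixed multifunction and a fixed sequence.

Let $X^{(j)}$, on $\mathcal X_j$, be the example for $n_j=2^{j^2}$ and the profile $\lfloor2^{kl}\rfloor$. Draw a label $j\ge1$ with probability $2^{-j}$. If $k=0$, each $\mathcal X_j$ is a single point, and we let $X=X^{(j)}$. If $k>0$, let $\mathcal X$ be the one-point compactification of the disjoint union of the $\mathcal X_j$, and let $X$ equal $X^{(j)}$ on $\mathcal X_j$ and $\{0\}$ elsewhere. In that case
$$N_X(2^{-l})\le2+\sum_{j\le l}2^{k(l-j)}=O(2^{kl}).$$
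In both cases $X$ is continuous and has countable range.

Draw the labels independently. Use the sample of Theorem 8 for the first $n_j$ terms with label $j$, independently for different $j$, and independent copies for all other terms. The resulting sequence is p.i.i.d.

For $j\ge2$, the $j$th special block is complete by time $n=2^{j+1}n_j$ with probability at least $1/2$. For independent random vectors $U,V$ with $EU=0$, one has $E\|U\|\le2E\|U+V\|$. Apply this to the centred support functions of that block and to the rest of the sum, conditionally on the labels. Along these values of $n$, it gives
$$EH(S_n,\mathcal E)\ge c2^{-j}n_j^{-1/\beta}=n^{-1/\beta-o(1)}.$$

We finish with subdifferentials. Let $F:\mathbf R^d\times\Xi\to\mathbf R$ be measurable in its second variable and Lipschitz in its first, with an integrable Lipschitz constant. Assume that $f(x)=EF(x,\xi)$ is finite, and put $\hat f_n=n^{-1}\sum_{i\le n}F(\cdot,\xi_i)$.

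If the functions $F(\cdot,z)$ are Clarke regular and $X=\partial F$, then $S_n=\partial\hat f_n$ and $\mathcal E=\partial f$ [4, Theorem 2.7.2]. So Theorem 7 supplies an error bound whenever $\partial F$ has a profile, in particular under the separability assumption of [15, Theorem 5]. In the following two situations the profile can be computed. Part (a) adds an optimal rate to the uniformly Lipschitz case of [16, Proposition 1], and needs only pairwise independence.

**Theorem 10.** *Let every $F(\cdot,z)$ be convex and $1$-Lipschitz, let $\{\xi_i\}$ be p.i.i.d., and let $n\ge2$.*

*(a) If $d=1$, then*
$$\Big\|\sup_{x\in\mathbf R}d_H(\partial\hat f_n(x),\partial f(x))\Big\|_2\le Cn^{-1/2}\log n,$$
*and this order is attained in the worst case.*

*(b) If $d\ge2$ and $f$ has a $1$-Lipschitz gradient, then*
$$\Big\|\sup_{x\in B}d_H(\partial\hat f_n(x),\partial f(x))\Big\|_2\le Cn^{-1/(d+1)}.$$

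*Proof.* (a) The right derivative $f'_+$ is monotone with values in $[-1,1]$. So $\mathbf R$ is the union of $O(1/\varepsilon)$ points and open intervals on which $f'_+$ varies by at most $\varepsilon$. For such an interval $G$, let $o_G$ be the variation of $F'_+$ on $G$. By bounded convergence, $Eo_G\le\varepsilon$. Corollary 9 applies with $k=d=1$.

For optimality, take $F(x,(i,+))=\max\{x-i,0\}$ and $F(x,(i,-))=0$. At the points $t+1/2$, the subdifferentials form the last example in the proof of Corollary 9.

(b) Let $G$ be a cube with centre $x$ and side $r$. Put $U=\sum_v(F(v,\xi)-F(x,\xi))$, where $v$ runs over the vertices of the concentric cube of side $3r$. The assumption on $\nabla f$ gives $EU\le Cr^2$.

For $a\in\partial F(x,\xi)$, the function $y\mapsto F(y,\xi)-F(x,\xi)-\langle a,y-x\rangle$ is convex and non-negative. Its values at those vertices sum to $U$, so it is at most $U$ on the larger cube. Hence every subgradient of $F(\cdot,\xi)$ at a point of $G$ is within $U/r$ of $a$. We may take $o_G=2U/r$, and thus $N_X(\varepsilon)\le C\varepsilon^{-d}$ on $\mathcal X=B$ for $\varepsilon\le1$.

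The same bound holds for the $d$ coordinate projections of $X$. Since $\partial f(x)$ is a singleton, the error for $X$ is at most the sum of their errors. Apply Corollary 9 to each projection, with target dimension $1$ and $k=d$. $\square$
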